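# A (7/4 + ε)-Approximation for Skeletal Points in the Plane in Near-Linear Expected Time, for Fixed MinPts

Claude

*Autonomous unpublished manuscript*

**Abstract—** Density based clustering explores a data set by region queries. A smallest set of core points whose regions cover a cluster is called its set of skeletal points. The ADBSCAN paper gives the approximation factor 6 for this problem. Even for MinPts = 1, where the problem is dominating set in unit disk graphs, the best published factor we know of in near-linear time is 4 + ε. In this paper we obtain the factor 7/4 + ε for n points in the plane with known coordinates, for any fixed MinPts and ε > 0. The algorithm is randomized, but the factor holds on every run. Its expected running time is n(log n)^{O(MinPts/ε²)}.

**Keywords:** Density Based Clustering, Skeletal Points, Unit Disk Graphs, Approximation Algorithms.

## I. INTRODUCTION

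Density based algorithms such as DBSCAN [1] and DBRS [2] form clusters from the neighborhoods of dense points. We consider data in the plane and scale the query radius to 1. A region query at c returns the data points in the closed unit disk D(c). A data point is a *core point* if its query returns at least MinPts points. It is *noise* if it lies in the disk of no core point.

**Definition 1 (Covers and skeletal points).** Let P be a finite set of *targets* and Q a finite set of permitted centers. A *cover* is a set S ⊆ Q whose unit disks together contain P. If P is a cluster and Q is its set of core points, a minimum cover is a set of *skeletal points* [2].

### A. Motivation

The main theorem of the ADBSCAN paper [3] bounds the number of region queries by 6 times the number of skeletal points. That paper asks for a smaller factor, with fast clustering as the goal.

Approximation schemes give the factor 1 + ε, but the degree of their running time grows as ε decreases [4], [5]. In linear time, the factor 4 + ε is known for MinPts = 1 [6]. So the question is how small the factor can be in near-linear time.

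### B. Our Contribution

We prove that the factor 7/4 + ε is attainable in near-linear expected time, for planar data with known coordinates and fixed MinPts and ε (Theorem 2). In particular, this holds for minimum dominating set in unit disk graphs given by coordinates.

The algorithm draws a constant number of tentative solutions of size k and searches their points for a small cover. The main work is to show that, unless the tentative solutions refute one another, their points include a cover of size at most 7k/4 (Theorem 1). The constants come from Ramsey's theorem and are very large, so the result is theoretical.

## II. APPROXIMATION FACTOR OF THE ADBSCAN

The generic algorithm of [3] never queries a point that an earlier query has retrieved. For MinPts = 1 it therefore selects a maximal independent set of the unit disk graph. Such a set is known to be a 5-approximation [7].

The rule cannot guarantee less. Take a regular pentagon of circumradius 0.9 together with its center. One query suffices, but a run that starts at a corner fires five. A smaller factor needs a different way of choosing the queries.

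## III. A (7/4 + ε)-APPROXIMATION ALGORITHM

We first treat an instance in which P is nonempty, Q lies in a square of side b, and a number k is given. Both b and k are constants. We work on a real RAM with the floor function and uniform random choices.

Fix an order on P and a sufficiently small absolute constant δ. Fix finitely many lines through the origin that cut the plane into closed *cones* of angle at most δ. A list 𝒯 of tuples from Q^k generates the following *test curves*.

1. For each sublist, group the targets according to which of its centers cover them. The first target of each group is a *representative*. The unit circle around it is a test curve.
2. The parallels to the fixed lines through each center of 𝒯 are test curves.
3. The line and the unit circles through any two distinct centers of 𝒯 are test curves.

Two points are *𝒯-alike* if, for every test curve, both lie on it or both lie on the same side of it. A tuple (c₁, …, c_k) *survives* 𝒯 if the following holds:

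> For every i and every target p ∉ D(c_i), there are j ≠ i and a point e ∈ Q that is 𝒯-alike to c_j and has p ∈ D(e).

Three facts are immediate. A cover survives every list. A survivor of 𝒯 covers all representatives of 𝒯. A survivor of 𝒯 survives every sublist of 𝒯.

A list is *consistent* if each member survives the list of the other members. Sublists of a consistent list are consistent.

**Algorithm 1: Cover(P, Q, k)**

```
1  V ← Q^k
2  while V ≠ ∅ do
3      draw a list 𝒯 of N independent uniform tuples from V
4      if some set of at most 7k/4 centers of 𝒯 covers P then return it
5      delete from V the tuples that do not survive 𝒯
6  return "no cover of size at most k"
```

(Lines 1–3) The set V is stored implicitly, and it always contains all tuples that are covers. The constant N = N(k, b) is given by Theorem 1.

(Lines 4–6) Either answer is correct whenever it is returned. We will show that line 4 succeeds for every consistent list, and deduce that the loop ends quickly.

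### A. Homogeneous Lists

Call a sequence of points *flat* in direction v if its diameter is O(δ) and all differences, later minus earlier, are nonzero and make an angle O(δ) with v. Only finitely many absolute constants will be hidden in this notation, so δ can be fixed once. We draw v as the positive x-direction. The *pattern* of a disk on a sequence has a 1 for each point inside the disk and a 0 for each point outside.

**Lemma 1.** Consider a flat sequence near the origin.

(a) A unit disk with pattern 101 or 010 on three of its points has its center within O(δ) of (0, −1) or of (0, 1). We call such disks *lower* and *upper*, respectively. Near the sequence, a lower disk has the form y ≤ f(x) with −2 ≤ f″ ≤ −1. An upper disk has the form y ≥ g(x) with 1 ≤ g″ ≤ 2.

(b) The boundary functions of two disks of the same kind have a monotone difference. Hence the two disks cannot have patterns 101 and 010 on the same triple. If a lower (upper) disk has pattern 101, the middle point is strictly above (below) the chord of the other two.

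(c) Suppose that, among four points, the first three and the last three have 101-disks of the same kind. Then no unit disk has pattern 1010 or 0101 on the four points.

(d) Let c precede c′ in the sequence, and let p, p′ be within O(δ) of (0, −1). Suppose that D(c) contains p but not p′, and D(c′) contains p′ but not p. Then p′ − p makes an angle O(δ) with v.

*Proof:* In (a), the center is at distance 1 ± O(δ) from the origin. It lies between the perpendicular bisectors of the two consecutive pairs, and these are nearly vertical. The boundary functions are translates of ±√(1 − x²), which gives the bounds. Their concavity or convexity gives (b).

A disk violating (c) has pattern 101 on one of the triples, so by (b) it is of the same kind as the given disks. It has pattern 010 on the other triple, contrary to (b).

In (d), the bisector of p and p′ separates c from c′, so p′ − p is nearly horizontal. Adding |p − c|² < |p′ − c|² and |p′ − c′|² < |p − c′|² gives ⟨p′ − p, c′ − c⟩ > 0. ∎

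Consider a consistent list of tuples T_t = (c₁(t), …, c_k(t)). We call t a *time* and i ∈ {1, …, k} an *index*, and write D_i(t) = D(c_i(t)). The *letter* of a point p at time t is the set {i : p ∈ D_i(t)}. Its letters at increasing times form a *word*. Recording only whether i is present gives its *i-pattern*.

Choose L large in terms of k, and then m large in terms of k and L. If N is large enough, the pigeonhole principle and Ramsey's theorem give a sublist, renumbered T₁, …, T_m, with these properties.

- **(H1)** For r ≤ 4L, the set of words that points of the plane have at r given times does not depend on those times. The same holds for the words of targets.
- **(H2)** For each i, the points c_i(t) have diameter at most δ, and all their increasing triples have the same orientation, possibly collinear. Either they all coincide and i is *fixed*, or all differences c_i(t) − c_i(s), s < t, are nonzero and lie in one cone and i is *moving*.
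- **(H3)** For each i and j, the truth of c_i(s) = c_j(t) does not depend on s < t. If it is true, both indices are fixed.

We work with this sublist through the proof of Theorem 1.

The centers of a moving index i form a flat sequence, with direction v_i. Use any one of them as a pole, and let r_t(θ) be the radial function of D_i(t). Two of these circles cross once on each side of the line through the pole along v_i. Therefore:

**(R)** On either side, as θ goes from −v_i to v_i, the difference r_s − r_t with s < t is first positive, then zero at one angle, and then negative.

Call i *turning* if some point has i-pattern 101. By (H1), (H2) and Lemma 1, every triple of centers of i then has a 101-disk, and all such disks are of one kind. So all points with i-pattern 101 lie on one side, within O(δ) of one another.

**Lemma 2.** (a) No point has i-pattern 1010 or 0101.

(b) For each turning index i there are sets X_i and Z_i, both containing i, with this property. A point with i-pattern 101 at times t₁ < t₂ < t₃ has letter X_i at every time before t₁, and letter Z_i at every time after t₃.

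*Proof:* Either pattern in (a) makes i turning, and then contradicts Lemma 1(c). It follows that i covers the point in (b) at all times outside (t₁, t₃).

Suppose that two words of length four have i-pattern 1101, and that l belongs to the first letter of only one of them. Using (H1), realize the two words alternately by points p₁, …, p₄, where p_s uses the times 1, 3s − 1, 3s, 3s + 1. Then D_i(3s) contains all of these points except p_s.

By Lemma 1(d) the points form a flat sequence. The disks D_i(6) and D_i(9) satisfy the hypothesis of Lemma 1(c). But D_l(1) has an alternating pattern on the four points, a contradiction. This defines X_i, and Z_i is symmetric. ∎

A *transition* is a triple (X, Y, Z) of nonempty sets such that X ≠ Y, X ∩ Y ∩ Z = ∅, and every word X^a Y^b Z^c of length at most L is the word of a target. Its *ends* are X and Z. We allow Y = Z. If i ∈ X ∩ Z, then i is turning and (X, Z) = (X_i, Z_i).

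**Lemma 3.** (a) No target has the empty letter at L times.

(b) No point has a word A^L B^L C^L E^L with A ≠ B, B ≠ C and C ≠ E.

(c) If X ∩ Z ≠ ∅, at most one transition has ends X and Z.

*Proof:* At L given times there are only O(k²L²) words, because they come from an arrangement of kL circles.

(a) Suppose that L tuples miss one target. For each sublist of them, take the representative of the targets missed by that whole sublist. By consistency, every tuple outside the sublist covers it. This gives 2^L different words, which is too many.

(b) By (H1), all words A^a B^b C^c E^e of length L with positive exponents would occur at the same L times. There are Ω(L³) of them, again too many.

(c) Let i ∈ X ∩ Z, and suppose that (X, Y, Z) and (X, Y′, Z) are transitions with l ∈ Y ∖ Y′. Among the times 1, …, 21 there are 100 intervals J that contain 11 and avoid 1 and 21. The points missed by i exactly at the times in J lie on one side, where they form the set

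max_{t∈J} r_t(θ) < r ≤ min_{t∉J} r_t(θ).

By (R) the possible angles form an interval, so this set is connected. The two transitions supply a point of it inside D_l(11) and a point outside. So the boundary of D_l(11) meets all 100 sets. But 21 circles cut that boundary into at most 84 points and open arcs, each with a constant i-pattern. ∎

### B. The Transition Graph

We will select one or two times for each index. A transition suggests that some member of X should receive an earlier time than some member of Z. We now encode such requirements in a plane digraph.

Call i a *gap index* if some target has i-pattern 101, X_i ∩ Z_i = {i}, and no transition has ends X_i and Z_i. A gap index is *isolated* if X_i = Z_i = {i}. For every other gap index choose a *helper* h(i) ∈ (X_i ∪ Z_i) ∖ {i}. Let F₀ consist of the isolated gap indices and one index from each cycle of the partial map h.

The graph has a *main arc* i⁻ → i⁺ for each index i. Its other parts are of two kinds.

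- A *link* from a to b, where a ≠ b, is an arc a⁺ → b⁻.
- A *gadget* (a, y, b), where y ∉ {a, b}, has two new vertices U and W. Its arcs are a⁺ → U → W → b⁻, U → y⁻ and y⁺ → W. The quadrilateral U, y⁻, y⁺, W must bound a face. We allow a = b.

**Lemma 4.** There is a plane digraph consisting of the main arcs and the following parts.

(a) For each transition (X, Y, Z), one of these: a link from a member of X to a member of Y ∩ Z; a link from a member of X ∩ Y to a member of Z; or a gadget with a ∈ X, b ∈ Z and y ∈ Y ∖ (X ∪ Z).

(b) For each gap index i ∉ F₀, a link from a member of X_i to a member of Z_i.

*Proof:* **Step 1: Stages.** The edges {i, h(i)} of the gap indices i ∉ F₀ form a forest, and every orientation of a forest is acyclic. So there is a permutation σ of the indices such that, for these i, we have σ(h(i)) < σ(i) if h(i) ∈ X_i, and σ(h(i)) > σ(i) if h(i) ∈ Z_i.

At *stage* s, index l uses its disk at time 2ks + 2σ(l). The *label* of a point at a stage is the set of indices whose disks then cover it. We use only stages whose times are below L. For each transition and stages s < u, choose a point p(s, u) with label X before s, label Y from s up to but not including u, and label Z from u on.

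Given six stages, partition the plane by the labels and by the sets of nearest moving indices at those stages. The number of path components of the parts is bounded in terms of k. Number these components.

Now color each set of eight stages. For every transition, and every choice of two of the eight positions as s < u, record the component containing p(s, u) in the partition defined by the other six. Since L is large, Ramsey's theorem gives 13 stages on which the color is constant. Rename them 0, ½, 1, …, 6.

Take half-integers s < u, and move one of them across a single integer e, keeping s < u. The old and the new point p(s, u) lie in the same component for the six integer stages other than e. So they are joined by a path along which labels and nearest indices at those six stages are constant. We take all paths simple and semialgebraic.

For each transition we obtain the paths below. The table shows labels at stages 1 to 5, and "?" is unrestricted. The labels at stages 0 and 6 are always X and Z.

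| Path | From | To | Along the path |
|---|---|---|---|
| λ | XXYYZ | XXXYZ | XX?YZ |
| π₁ | XXYYZ | XXYYY | XXYY? |
| π₂ | XXYYZ | XYYYZ | X?YYZ |
| π₃ | XYYYZ | XYYZZ | XYY?Z |
| π₄ | XYYZZ | YYYZZ | ?YYZZ |
| ρ | XYYZZ | XYZZZ | XY?ZZ |

If Y = Z, we keep only λ.

Paths of different transitions are disjoint. If the ends differ, stage 0 or 6 shows this. If only the middle letters differ, two π-paths are distinguished at stage 3, and any other two paths at stage 2 or 4.

**Step 2: Regions.** For the rest of this proof, c_l(s), D_l(s) and r_s refer to stages. By (H3), the stage 3 centers of the moving indices are distinct. Let V_l be their closed Voronoi cells, and define the *region*

R_l = V_l ∩ D_l(3) ∩ (D_l(1) ∪ D_l(5)).

The regions have disjoint interiors. Each is a union of two convex sets that have c_l(3) in their interiors. So the segment from c_l(3) to a boundary point of R_l lies in the interior except for its end. We call this segment a *spoke*.

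No fixed index covers a point of our paths, since it would belong to X ∩ Y ∩ Z. Hence, when the stage 3 label of such a point is nonempty, it contains every nearest moving index.

A point of R_l is *outgoing* if l covers it at stages 1, 2, 3 but not at both 4 and 5. It is *incoming* if l covers it at stages 3, 4, 5 but not at both 1 and 2.

Let A and B be disjoint sets of indices. Suppose that a path joins a region of A to a region of B and meets no region outside A ∪ B. A minimal subpath joining a region of A to a region of B, possibly a single point, avoids the interiors of all regions. With two spokes it draws an edge from a member of A to a member of B. We say that the path *yields* this link.

**Step 3: Transitions.** By Lemma 2(a), λ meets only regions of X, at outgoing points, and regions of Y ∩ Z, at incoming points. It ends in a region of X. If it meets a region of Y ∩ Z, it yields a link from X to Y ∩ Z. This always happens when Y = Z.

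Symmetrically, ρ meets only regions of X ∩ Y, at outgoing points, and regions of Z, at incoming points. It ends in a region of Z. If it meets a region of X ∩ Y, it yields a link from X ∩ Y to Z.

Suppose that neither happens. Let y be a nearest moving index at stage 3 at the start of λ. Then y ∈ Y, and all four π-paths lie in V_y. We have y ∉ Z, since otherwise λ would start in a region of Y ∩ Z. Likewise ρ shows that y ∉ X. So λ, π₂, π₃ and ρ avoid R_y.

Stop π₁ and π₄ when they first reach R_y. They do so at an incoming and an outgoing point, respectively. Stop λ and ρ when they first reach any region, say R_a and R_b, where a ∈ X and b ∈ Z. Cut π₂ at its first point z on π₃, and discard the part of π₃ before z. The labels at stages 2 and 4 show that

G₁ = λ ∪ π₁ ∪ π₂ and G₂ = ρ ∪ π₃ ∪ π₄

now share only z.

Within the π-paths take a simple path Π from the incoming point of R_y, through z, to the outgoing point. Join R_a to Π within G₁, stopping at the first contact U. Join R_b to Π within G₂, stopping at the first contact W. Then U precedes z on Π, and W follows z. Adding four spokes draws the gadget, with each main arc still contracted to its center.

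The path Π and the two spokes of y form a simple closed curve in the convex set V_y. Its interior therefore contains no center.

**Step 4: Gap indices.** Let i ∉ F₀ be a gap index, and put X = X_i and Z = Z_i. For s = 2, 3, choose a point p_s missed by i only at the time it uses in stage s. By Lemma 2(b) and the choice of σ, the stage 3 label of p₃ contains h(i) and is contained in (X ∪ Z) ∖ {i}. So p₃ lies in a region of X ∖ Z or of Z ∖ X. Assume the former, as the latter is symmetric under reversal of time. The point p₂ has label Z at stage 3, so it lies in a region of Z.

Consider the radial functions of i. At the angle of p₃ we have r₃ < r₂ and r₃ < r₄. At the angle of p₂ we have r₂ < r₃ and r₂ < r_{3/2}. By (R), the angle of p₃ comes first, and between the two angles both r₃ < r₄ and r₂ < r_{3/2} hold. So p₃ and p₂ are joined by a path within

min(r₂, r₃) < r ≤ min(r_{3/2}, r₄).

By Lemma 2(b), this path has label X at stages 0 and 1, and label Z at stages 5 and 6. No transition or other gap index has this pair (X, Z), so the path is disjoint from all the others.

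By Lemma 2(a), it meets regions of X ∖ Z at outgoing points and regions of Z ∖ X at incoming points. It meets R_i only where i misses it at stage 2, so those points are incoming too. It meets no other region. Hence it yields a link from X ∖ Z to Z.

**Step 5: Splitting the centers.** The drawing has no crossings. Every link or gadget, with its centers removed, is connected and is attached to at least two different centers. So nothing is drawn inside the closed curves of Step 3, and they bound faces.

At c_l(3), every incoming spoke has a direction that satisfies

min(r₁, r₂) < min(r₃, r₄, r₅),

and no outgoing spoke has such a direction. By (R), these directions form one circular interval around v_l. So the incoming edges are consecutive, and the center can be split into l⁻ → l⁺ without crossings. The face of each gadget becomes the required quadrilateral. Finally, draw the main arcs of the fixed indices outside these faces. ∎

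### C. Indices That Need Two Centers

Let B consist of the isolated gap indices and the indices a that occur in a gadget (a, y, a). Put F = F₀ ∪ B. Every member of F is turning, and each will receive two times.

**Lemma 5.** |F| ≤ k/2.

*Proof:* We give the members of F distinct partners outside F.

The cycles of h are disjoint and have length at least two. They consist of non-isolated gap indices, so they avoid B. The selected index of a cycle takes another index of that cycle as its partner. These partners are turning. It remains to find distinct non-turning partners for the members of B.

We first note that

i′ ∉ X_i ∩ Z_i for distinct i, i′ ∈ B. (1)

This is clear if i is isolated. Otherwise X_i and Z_i are the ends of a transition. If i′ ∈ X_i ∩ Z_i, then (X_{i′}, Z_{i′}) = (X_i, Z_i), so i′ is not a gap index. By Lemma 3(c) it comes from the same gadget as i, and so i′ = i.

**Choosing the partner.** Let i ∈ B, and let t ≤ m − 2 be a positive multiple of 4. We find a representative p for the sublist T_{t−1}, T_t, T_{t+1} with i-pattern 101 at these times. We also find an index j ∉ X_i ∪ Z_i and a point e with p ∈ D(e), such that e is alike to c_j(t) for the list without T_t.

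- If i is isolated, p exists by (H1). Consistency of the list supplies j and e.
- If i comes from a gadget (i, y, i), take the representative with the word XYZ of its transition. Take j = y and e = c_y(t).

By pigeonhole there are nine such times t₁ < … < t₉ at which every i ∈ B keeps the same j. This j is the partner of i. Write p₁, …, p₉ and e₁, …, e₉ for the points obtained.

Let r ≠ s. By Lemma 2(b), D_j(t_r) misses p_s. The circle around p_s is a test curve for the list without T_{t_r}, so D(e_r) misses p_s as well. Thus

p_s ∈ D(e_r) if and only if r = s, and p_s ∈ D_i(t_r) if and only if r ≠ s. (2)

If j were fixed, the tests of type 2 would make all e_s equal. So j is moving. The same tests show that e_s − c_j(u) for u < t_s, and c_j(u) − e_s for u > t_s, are nonzero and lie in the cone of j. Hence the e_s are flat in direction v_j.

The p_s are within O(δ) of one another. By Lemma 1(a) we may orient the y-axis so that they lie one unit below the e_s, up to O(δ). By Lemma 1(d) they are flat in direction v_j. For this sequence the disks D(e_s) are upper. By (2) and Lemma 1(b), the disks D_i(t_s) are lower, and the sequence p₁, …, p₉ is strictly concave.

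**A depth bound.** Write p_s = (x_s, y_s), and let φ be the affine function whose graph passes through p₁ and p₉. Choose s ∈ {2, 4, 6, 8} so that I = [x_{s−1}, x_{s+1}] is shortest, and let ℓ be its length. We claim:

(∗) An upper disk that misses p_{s−1} and p_{s+1} contains no point on or below the segment p₁p₉ with abscissa in I.

At least two of the four intervals lie on one side of I. By symmetry assume x_{s−1} − x₁ ≥ 2ℓ. A lower disk contains p₁ and p₉ and misses p_{s−1}. Since f″ ≤ −1,

y_{s−1} − φ(x_{s−1}) > (x_{s−1} − x₁)(x₉ − x_{s−1})/2 ≥ ℓ².

Also y_{s+1} ≥ φ(x_{s+1}). The boundary g of the upper disk passes above both points and has g″ ≤ 2. So for x ∈ I,

g(x) − φ(x) > ℓ(x_{s+1} − x) − (x − x_{s−1})(x_{s+1} − x) ≥ 0.

This proves (∗).

**The centers of j are strictly concave.** Suppose that e_s is on or below the segment e₁e₉. Write the point of this segment with the abscissa of e_s as a convex combination of e₁ and e₉. Let z be the same combination of p₁ and p₉. The two combinations are at distance at most 1, and moving down by O(δ) to e_s does not increase that distance. So z ∈ D(e_s).

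By (∗), the abscissa of z is outside I. By concavity, the segment zp_s passes below p_{s−1} or p_{s+1}. The upper disk D(e_s) then contains that point, contrary to (2). So e_s is strictly above e₁e₉.

If the centers of j were convex or collinear, then c_j(t_s) would be on or below the line through c_j(t_s − 1) and c_j(t_s + 1). The points c_j(t₁) and c_j(t₉) would be on or above it. This line is a test curve, so the same would hold for e_s, e₁ and e₉, a contradiction. Hence the centers of j are strictly concave. In particular, j alone determines the side on which the points p_r lie.

**The partner is not turning.** Suppose that j is turning. Then every triple of its centers has a lower 101-disk. Let E be the lower unit disk whose boundary passes through c_j(t_s − 1) and c_j(t_s + 1). Compare E with the 101-disks for the time triples

(t₁, t_s − 1, t_s + 1), (t_s − 1, t_s, t_s + 1), (t_s − 1, t_s + 1, t₉).

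Monotonicity in Lemma 1(b) shows that E has pattern 101 on c_j(t₁), c_j(t_s), c_j(t₉). Its boundary is a test curve, so it also has pattern 101 on e₁, e_s, e₉. But the lower disk D(p_s) has pattern 010 there, contrary to Lemma 1(b).

**Partners are distinct.** Suppose that another i′ ∈ B has partner j, with points q_r and e′_r. The q_r lie on the same side as the p_r. As in (2), each of D(e_r) and D(e′_r) misses p_u and q_u for u ≠ r. By Lemma 1(d), for r < u the point p_r is to the left of q_u, and q_r is to the left of p_u.

By (1) and Lemma 2(b), one of D_i(1) and D_i(m) contains every p_r and no q_r. Likewise a disk of i′ contains every q_r and no p_r. The bisector of the centers of these two disks strictly separates the two sequences. It is not vertical, because their abscissae interleave.

Exchanging i and i′ if necessary, assume that the q_r lie below the bisector. For s as in (∗), the point q_s has abscissa in I and lies below p₁p₉. The upper disk D(e′_s) contains q_s and misses p_{s−1} and p_{s+1}. This contradicts (∗). ∎

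### D. The Approximation Factor

We use the planar form of the Lucchesi–Younger theorem [8]: *in a planar digraph, parallel arcs allowed, the minimum number of arcs meeting all directed cycles equals the maximum number of arc-disjoint directed cycles.*

**Theorem 1.** For all k and b there is an N with this property. If Q lies in a square of side b, the centers of any consistent list of N tuples from Q^k include a cover of size at most 7k/4.

*Proof:* **Removing cycles.** Delete the main arcs of F from the graph of Lemma 4. Every remaining directed cycle uses at least two main arcs. Indeed, a link joins different indices, and so does a route through a gadget unless the gadget is of the form (a, y, a), in which case a ∈ F.

Replace each non-main arc by k + 1 parallel copies. There are at most (k − |F|)/2 arc-disjoint directed cycles, so a minimum set of arcs meeting all directed cycles has at most this size. It cannot contain all k + 1 copies of an arc, so by minimality it contains only main arcs. Delete these too, and return to single copies.

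Call an index *doubled* if its main arc has been deleted. By Lemma 5, the number of doubled indices is at most

|F| + (k − |F|)/2 ≤ 3k/4.

Process the gadgets one at a time. In the face of each, add U → y⁺ or y⁻ → W so that the digraph stays acyclic. One choice always works. Otherwise there would be directed paths from y⁺ to U and from W to y⁻. They join opposite corners of the quadrilateral and avoid its interior, so they share a vertex. This gives a directed path from W to U, which already forms a cycle with U → W.

**Choosing times.** Take a topological order of the resulting digraph. Keep i⁻ for every index, and keep i⁺ for every doubled index. Assign times τ₁ < … < τ_r to the kept vertices in this order, where r ≤ 7k/4. Leave at least (2k + 1)L unused times between consecutive ones and at both ends. The index of a vertex *owns* its time. Let S consist of the centers c_i(τ), where i owns τ.

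Two properties follow from the order.

- For a link from a to b, some time of a precedes some time of b.
- For a gadget (a, y, b), some time of y lies strictly after a time of a and strictly before a time of b. This follows from the main arc of y if y is not doubled, and from the added arc otherwise.

**S is a cover.** Suppose that S misses a target p. By Lemma 2(a), the letter of p changes at most 2k times. So each of the r + 1 unused intervals contains a run of L equal letters. Call these letters A₀, …, A_r. By Lemma 3(a) and (b), they are nonempty, and A_{q−1} ≠ A_q for at most two values of q.

*Case 1: The owner i of some τ_q belongs to A_{q−1} ∩ A_q.* Then p has i-pattern 101 around τ_q. By Lemma 2(b), its letter is X_i at all earlier chosen times and Z_i at all later ones. So no member of X_i owns a time before τ_q, and no member of Z_i owns a time after τ_q.

In particular, X_i ∩ Z_i = {i} and i is not doubled. Either a transition has ends X_i and Z_i, or i is a gap index outside F₀. In both cases Lemma 4 gives a time of a member of X_i that precedes a time of a member of Z_i. This is a contradiction.

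*Case 2: There is no such q.* Every member of A₀ owns a time, so the letters change at least once.

Suppose that they change once, from X to Z at the chosen time α. Members of X own no time before α, members of Z own none after α, and X ∩ Z = ∅. The transition (X, Z, Z) has a link from X to Z, which is impossible.

Suppose that they change twice, from X to Y at α and from Y to Z at β. Then:

- members of X own no time before α, and members of X ∩ Y own none before β;
- members of Z own no time after β, and members of Y ∩ Z own none after α;
- members of Y own no time strictly between α and β.

So X ∩ Y ∩ Z = ∅, and (X, Y, Z) is a transition. Each of the three alternatives in Lemma 4(a) contradicts these restrictions. ∎

**Lemma 6.** For fixed k and b, Algorithm 1 takes O(n log^{2k+2} n) expected time, where n = |P| + |Q|.

*Proof:* In a given round, let γ be the expected fraction of V that fails to survive a random list of N − 1 tuples from V. The drawn list is inconsistent with probability at most Nγ.

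If γ ≤ 1/(2N), Theorem 1 shows that the round returns a cover with probability at least 1/2. Otherwise line 5 would delete an expected fraction of at least 1/(2N). Count |V| as zero after a return. In both cases its expectation shrinks by the factor 1 − 1/(2N). So more than r rounds occur with probability at most n^k(1 − 1/(2N))^r.

The first r rounds generate O(r) lines and circles, which divide Q into O(r²) classes. For each k-tuple of classes we store its part of V as a product A₁ × … × A_k. This representation allows uniform sampling.

To execute line 5, first split the products by the new test curves. For a nonempty product and an index i, let P_i be the set of targets covered by no point of Q that is 𝒯-alike to the members of some A_j, j ≠ i. A tuple of the product survives exactly when P_i ⊆ D(c_i) for every i. So the survivors again form a product.

Nearest-point and farthest-point Voronoi diagrams compute P_i and filter A_i in O(n log n) time. Round r therefore costs O(r^{2k} n log n). Summing against the probability bound proves the lemma. ∎

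We can now remove the restriction to a bounded square by the shifting technique [9].

**Theorem 2.** Fix MinPts and 0 < ε ≤ 1. Given the coordinates of n data points in the plane, let P be the non-noise points and Q the core points. Alternatively, let P be a given cluster and Q its core points. Let OPT be the minimum size of a cover. There is a randomized algorithm that always returns a cover of size at most (7/4 + ε)·OPT. Its expected running time is n(log n)^{O(MinPts/ε²)}, up to a factor depending only on MinPts and ε.

*Proof:* Use a grid of cells of side 1/2. All points in a cell with at least MinPts points are core points. For each other point, scan the O(1) nearby cells. Each point is scanned O(MinPts) times, so P and Q are found in O(n log n) time.

Put w = ⌈6/ε⌉. For a = 0, …, w − 1, divide the plane into half-open squares of side 2w with a corner at (2a, 2a). Each square containing targets defines an instance. It consists of these targets and the points of Q within distance 1 of the square.

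A square has 16w² cells. A cell containing a point of Q is covered by that point, and any other cell has fewer than MinPts targets. So the optimum of the instance is at most 16w²·MinPts.

Run Algorithm 1 on it with b = 2w + 2 and k = 1, 2, … until a cover is returned. This happens no later than when k equals the optimum of the instance. So the cover has size at most 7/4 times that optimum. For each a take the union of these covers, and return the smallest union.

A disk of an optimum global cover is split by a vertical side for at most one a, and by a horizontal side for at most one a. Over all w shifts it therefore meets at most w + 3 squares. So for some shift the optima of the instances sum to at most (1 + 3/w)·OPT. The returned cover has size at most

(7/4)(1 + 3/w)·OPT ≤ (7/4 + ε)·OPT.

For each shift the instances have total size O(n), and Lemma 6 gives the running time. ∎

For MinPts = 1 we have P = Q, and the covers are exactly the dominating sets of the unit disk graph.

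### E. A DBSCAN Derivative

Compute the cover of Theorem 2 for the whole data set, and fire region queries only at its points. These queries retrieve exactly the non-noise points. The skeletal sets of all clusters together form a cover, so the number of queries is at most 7/4 + ε times the total number of skeletal points.

The query centers can then be connected by the policy of ADBSCAN. As in [3], that policy need not reproduce the clusters of DBSCAN. Unlike ADBSCAN, our selection step reads the coordinates directly. Its cost is counted in the running time and not as region queries.

## IV. RELATED WORKS

The earlier work falls into four groups.

1) *Fast constant-factor algorithms.* For dominating sets in unit disk graphs, Marathe et al. [7] obtained the factor 5. The closest work to ours is the (4 + ε)-approximation of da Fonseca, de Sá and de Figueiredo [6]. Their algorithm is deterministic and linear, so our smaller factor costs randomization and logarithmic factors. Carmi et al. [10] reach the factor 3 in O(n¹¹ log n) time. For the more general problem of hitting arbitrary disks, Bus et al. [11] obtain 13.4 + ε in near-linear time. Their result applies to skeletal points once the core points are known.

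2) *Approximation schemes.* Shifting [4] and local search [5] give the factor 1 + ε in time n^{O(1/ε²)}. Marx [12] proved that dominating set in unit disk graphs is W[1]-hard. So a scheme with a fixed polynomial degree is not expected.

3) *Search by witnesses.* Alternating between tentative solutions and uncovered witnesses is the idea of the progressive algorithms of Fabiański et al. [13]. Our survival condition is a form of arc consistency [14]. Homogeneous lists are finite indiscernible sequences, a tool from model theory that has also been used in geometry [15].

4) *Feedback sets in planar digraphs.* Splitting vertices whose incoming arcs are consecutive, and then applying [8], is a known technique [16], [17]. What we add is the construction of such a digraph from a consistent list (Lemma 4) and the bound on the indices that are doubled in advance (Lemma 5).

## V. CONCLUSIONS AND FUTURE WORKS

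For planar data with known coordinates and fixed MinPts and ε, skeletal points can be approximated within 7/4 + ε in near-linear expected time. This improves both the factor 6 of [3] and the factor 4 + ε of [6].

We do not claim that 7/4 is optimal. The proof gives a cover of size at most (3k + |F|)/2, so a cheaper treatment of F could bring the factor toward 3/2. Our method also leaves open a deterministic algorithm, a logarithmic exponent independent of ε and MinPts, and practical constants.
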